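\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Comp}{\mathrm{Comp}}

\title{An Elementary Proof of the Deviation Bound for\\
Optimal Compression under Complex Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal representation learning with many treatments requires a weight $\alpha$ that trades
prediction against balance. The main finite-sample theorem of \citet{liang2026} states that the
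weight minimizing an empirical profile bound lies within $r/\kappa$ of its population target,
where $r$ is the error in estimating imbalance and $\kappa$ is the curvature of the population
profile. We prove this from the definition of a minimizer, one telescoping sum, and Taylor's
formula. The proof uses no envelope theorem, never differentiates the empirical profile, and
needs no separate boundary case. It also covers approximate minimizers, with sharp constants.
We then prove the accompanying ``typical'' rates $K^2/\sqrt n$, $K/\sqrt n$ and $1/\sqrt n$ for a
fixed representation and $K$ arms of comparable size, and show that they can fail for a trained
representation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Individual treatment effects are often estimated from observational data through a
representation $\Phi(X)$ that predicts the outcome and has a similar distribution in every
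treatment arm \citep{johansson2016,shalit2017}. Training minimizes a prediction loss plus
$\alpha$ times a measure of imbalance, so the weight $\alpha$ decides how strongly the covariates
are compressed.

\citet{liang2026} choose this weight by minimizing a generalization bound from which the model
parameters have been profiled out. Their Theorem~3.5 bounds the distance between the chosen weight
and its population counterpart. Their proof differentiates both profiles by Danskin's theorem,
sets the two derivatives to zero, and compares the resulting equations. It therefore needs
derivatives of the complexity term and of the empirical profile, and it needs both minimizers to be
interior. For boundary minimizers it refers to a subgradient argument that is not written out.

Differentiation is what makes this route delicate. The optimal training value is a minimum of
affine functions of $\alpha$, so it has a kink wherever two fits with different imbalance tie.
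This suggests a question: \emph{can the bound be obtained by comparing values of the empirical
profile, without differentiating it?}

We show that it can, by using the fit trained at one weight as a competitor at another (this
device is classical; Appendix~\ref{app:related} discusses related work). Our contributions are:
(1) a short proof of the deviation bound, with the same assumption and the same constant, valid
for interior and boundary minimizers alike;
(2) from the same argument, a sharp bound for approximate minimizers, such as those found by grid
search;
(3) a precise version of the informal rates attached to that theorem, together with examples that
mark its limits.

\section{Framework}
\label{sec:framework}

The data are $n$ independent copies $(X_i,T_i,Y_i)$ of a triple of covariates, treatment and
outcome, with $T\in\cT=\{0,\dots,K-1\}$ and $K\ge2$. Put $\pi_{\min}=\min_t\mathbb P(T=t)>0$.
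A parameter $\theta$ specifies a representation and a predictor. It has a factual risk
$\epsilon_F(\theta)$ and an imbalance $\cR_\cS(\theta)$, with real-valued estimates
$\widehat\epsilon_F(\theta)$ and $\widehat\cR_\cS(\theta)$. The strategy
$\cS\in\{\mathrm{pair},\mathrm{ova},\mathrm{agg}\}$ is pairwise balancing, one-vs-all balancing,
or treatment aggregation (Appendix~\ref{app:definitions}). We drop the subscript $\cS$ when it
plays no role. The parameter set is arbitrary.

\textbf{Profile criteria.}
On a search range $\cA=[\alpha_{\min},\alpha_{\max}]$, let
\[
V(\alpha)=\min_\theta\{\epsilon_F(\theta)+\alpha\cR(\theta)\},
\qquad
\widehat V(\alpha)=\min_\theta\{\widehat\epsilon_F(\theta)+\alpha\widehat\cR(\theta)\}.
\]
As in \citet{liang2026}, the minima are attained at selected fits $\theta^\star(\alpha)$ and
$\widehat\theta(\alpha)$, which need not be unique. We write their imbalances as
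\[
g(\alpha)=\cR(\theta^\star(\alpha)),\qquad
\widehat g(\alpha)=\widehat\cR(\widehat\theta(\alpha)).
\]
The population and empirical profiles share one complexity term:
\[
Q(\alpha)=V(\alpha)+\Comp(\alpha;n,\delta),\qquad
\widehat Q(\alpha)=\widehat V(\alpha)+\Comp(\alpha;n,\delta),
\]
where $\delta\in(0,1)$. The form of $\Comp$ will not matter. The target
$\alpha^{\mathrm{bd}}$ minimizes $Q$ over $\cA$, and it is estimated by minimizing $\widehat Q$
over $\cA$.

\section{Theoretical Analysis}
\label{sec:theory}

We first treat the deviation bound and then its dependence on the number of treatments.
Complete proofs are in Appendix~\ref{app:proofs}. The deviation bound uses only
Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\subsection{Finite-Sample Accuracy of $\widehat\alpha$}

An error in the imbalance can tilt the profile only by a bounded slope.

\begin{lemma}[Lipschitz gap between the profiles]
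\label{lem:gap}
If $|\widehat g-g|\le r$ on $\cA$, then $\widehat Q-Q$ is $r$-Lipschitz on $\cA$.
\end{lemma}

The following hypothesis is Assumption~3.4 of \citet{liang2026}.

\begin{assumption}[Curvature and concentration]
\label{ass:main}
(i) $Q$ is twice differentiable on $\cA$, with $Q''\ge\kappa>0$.
(ii) For some $r=r_\cS(n,\delta,K)\ge0$, the event
$\sup_{\alpha\in\cA}|\widehat g(\alpha)-g(\alpha)|\le r$ has probability at least $1-\delta$.
\end{assumption}

\begin{theorem}[Deviation bound]
\label{thm:main}
Under Assumption~\ref{ass:main}, with probability at least $1-\delta$, every minimizer
$\widehat\alpha$ of $\widehat Q$ over $\cA$ satisfies
\begin{equation}
|\widehat\alpha-\alpha^{\mathrm{bd}}|\le \frac r\kappa.
\label{eq:exact}
\end{equation}
On the same event, for all $\eta\ge0$, every $\widehat\alpha\in\cA$ with
$\widehat Q(\widehat\alpha)\le\inf_\cA\widehat Q+\eta$ satisfies
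\begin{equation}
|\widehat\alpha-\alpha^{\mathrm{bd}}|\le \frac r\kappa+\sqrt{\frac{2\eta}{\kappa}}.
\label{eq:approx}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:exact} is the bound of \citet[Theorem~3.5]{liang2026}. It holds because, at
distance more than $r/\kappa$ from its minimizer, $Q$ rises with slope greater than $r$, and an
$r$-Lipschitz perturbation cannot cancel that rise. The argument compares $\widehat\alpha$ with a
single point lying between $\widehat\alpha$ and the target. That point always belongs to $\cA$,
which is why the endpoints need no special treatment.

\begin{remark}[Sharpness]
Both constants in this deterministic comparison are attained. Take a single parameter with
$\cR=r$ and $\widehat\cR=0$, and let $\Comp(\alpha)=\frac\kappa2(\alpha-a)^2-r\alpha$ plus a
constant, with $a\in\cA$. Up to additive constants, $Q(\alpha)=\frac\kappa2(\alpha-a)^2$ and
$\widehat Q(\alpha)=\frac\kappa2(\alpha-a-r/\kappa)^2$. The point
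$\widehat\alpha=a+r/\kappa+\sqrt{2\eta/\kappa}$ gives equality in~\eqref{eq:approx} whenever it
lies in $\cA$.
\end{remark}

\subsection{Strategy Dependence and Scaling with $K$}

\citet{liang2026} add to their theorem that $r_\cS$ is ``typically'' of order $K^2$, $K$ or $1$
times $\sqrt{\log(1/\delta)/n}$. They justify this by counting the statistics in each penalty and
assigning each an error of order $n^{-1/2}$. That count treats the representation as fixed. It
also does not account for an arm holding only about $n/K$ observations. For a fixed
representation the stated orders are nevertheless correct, because one observation has a large
influence on only a few of the statistics.

\begin{proposition}[Rates for a fixed representation]
\label{prop:rates}
Fix the representation and the treatment embedding independently of the sample, and use the
penalties of Appendix~\ref{app:definitions} with kernels bounded by $1$ in absolute value. For
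$\cS\in\{\mathrm{pair},\mathrm{ova}\}$, assume $n\pi_{\min}\ge8\log(2K/\delta)$. For each
strategy, with probability at least $1-\delta$,
\[
|\widehat\cR_\cS-\cR_\cS|\le C_\cS\sqrt{\frac{\log(4/\delta)}{n}},
\qquad
C_{\mathrm{pair}}=\frac{91(K-1)}{\pi_{\min}},\quad
C_{\mathrm{ova}}=\frac{182}{\pi_{\min}},\quad
C_{\mathrm{agg}}=43.
\]
If $\pi_{\min}\ge c/K$ for a constant $c>0$, these constants are $\mathcal O(K^2)$,
$\mathcal O(K)$ and $\mathcal O(1)$.
\end{proposition}

Other kernel bounds only rescale the constants. The word ``typically'' cannot be dropped from the
original statement: for a trained representation, bounded kernels and curvature do not even force
$r_\cS\to0$ (Example~1 in Appendix~\ref{app:examples}). In that setting the size of $r_\cS$
remains a hypothesis, here as in the source.

\section{Conclusion}

The finite-sample guarantee for the balancing weight follows from two facts: the gap between the
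profiles is $r$-Lipschitz, and the population profile has slope greater than $r$ in absolute value
beyond distance $r/\kappa$ from its minimizer. Neither fact requires smoothness of the training
problem. Verifying Assumption~\ref{ass:main}(ii) for trained networks is a separate question, and
it requires some form of stability of the fitted representation.

\section*{Impact Statement}
This note concerns the proof of an existing guarantee and introduces no new method or data.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Balanced Representations.}
Penalizing imbalance in a learned representation goes back to \citet{johansson2016} and
\citet{shalit2017}. The profile estimator, Assumption~\ref{ass:main}, the
bound~\eqref{eq:exact} and the three orders in $K$ are due to \citet{liang2026}. Theirs is the
only earlier proof of the bound that we know. Their generalization lemma and their asymptotic
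normality theorem rest on separate assumptions and are not considered here.

\paragraph{Envelope Formulas and Perturbed Minimizers.}
Both parts of our argument have classical origins. Testing the optimizer for one parameter value at
another is the incentive-compatibility argument of \citet{myerson1981}. Lemma~\ref{lem:gap} could
also be deduced from the integral envelope formula of \citet{milgrom2002}; the telescoping sum
makes that formula unnecessary. Stability of minimizers under a Lipschitz perturbation is standard:
see \citet[Proposition~4.32]{bonnans2000} and, for convex perturbations, \citet{li2018}. The usual
quadratic-growth argument compares $\widehat\alpha$ with $\alpha^{\mathrm{bd}}$ itself and gives
$2r/\kappa$. Moving the comparison point by $r/\kappa$ removes the factor $2$. Our contribution is
to combine these ideas into a direct proof of the theorem.

\paragraph{Concentration of Kernel Statistics.}
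Deviation bounds for a single MMD or HSIC statistic are due to \citet{gretton2012,gretton2005}, so
the aggregation rate in Proposition~\ref{prop:rates} is known. \citet{wei2025} compute bounded
differences for two samples of fixed unequal sizes. Our group sizes are random, and we modify the
statistic on an unlikely set before applying McDiarmid's inequality, in the spirit of
\citet{combes2015}. \citet{ni2024} give bounds that are uniform over a class of maps. Such bounds
compare the empirical and population imbalance of the same fit, whereas
Assumption~\ref{ass:main}(ii) compares two different fits.

\section{Theoretical Supplement}

\subsection{Definitions of the Imbalance Penalties}
\label{app:definitions}

These definitions are not needed for Theorem~\ref{thm:main}. Let $Z=\Phi(X)$, let $e$ be a
treatment embedding, and let $k$ and $l$ be positive semidefinite kernels. Write
$k_{ij}=k(Z_i,Z_j)$ and $l_{ij}=l(e(T_i),e(T_j))$. For $G\subseteq\cT$, put
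$\pi_G=\mathbb P(T\in G)$ and $N_G=\#\{i:T_i\in G\}$.

For disjoint nonempty $G,H\subseteq\cT$, let $M_{GH}$ be the squared maximum mean discrepancy
(MMD) between the laws of $Z$ given $T\in G$ and given $T\in H$. Its unbiased two-sample estimator
\citep{gretton2012} is
\[
\widehat M_{GH}=A_{GG}+A_{HH}-2A_{GH},
\]
where $A_{GH}$ averages $k_{ij}$ over $i\ne j$ with $T_i\in G$ and $T_j\in H$. We set
$\widehat M_{GH}=0$ if either group has fewer than two observations. The penalties
$\cR_{\mathrm{pair}}$ and $\widehat\cR_{\mathrm{pair}}$ sum $M_{GH}$ and $\widehat M_{GH}$ over
the pairs $(\{s\},\{t\})$ with $s<t$. The one-vs-all penalties sum them over the pairs
$(\{t\},\cT\setminus\{t\})$. \citet{liang2026} write the population penalty without the square but
specify this estimator. We use the square so that the estimator matches its target; see also
Example~2.

For aggregation, the estimator is the V-statistic
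\[
\widehat\cR_{\mathrm{agg}}
=\frac1{n^2}\sum_{i,j}k_{ij}l_{ij}
-\frac2{n^3}\sum_{i,j,p}k_{ij}l_{ip}
+\frac1{n^4}\sum_{i,j,p,q}k_{ij}l_{pq},
\]
and its target is the Hilbert--Schmidt independence criterion (HSIC) of \citet{gretton2005},
\[
\cR_{\mathrm{agg}}=\mathbb E[k_{12}l_{12}]-2\mathbb E[k_{12}l_{13}]+\mathbb E[k_{12}l_{34}].
\]

\subsection{Limits of the Typical Rates}
\label{app:examples}

Both examples use the kernel $(z,z')\mapsto zz'$ on $[-1,1]$.

\paragraph{Example 1: A Trained Representation.}
Let $K=2$, let $X$ be uniform on $\{-1,1\}$, and let $\mathbb P(T=1\mid X)=1/2+X/4$. Let $Y$ be
uniform on $\{-1,1\}$ and independent of $(X,T)$. Use squared loss, the embedding $e(t)=2t-1$, and
two models. Model $\theta_0$ has $\Phi\equiv0$ and predicts $1$. Model $\theta_1$ has $\Phi(x)=x$
and predicts $-1$. Both have factual risk $2$. The first has zero population and empirical
imbalance. The second has imbalance $\rho=1$, $2$ or $1/4$ under the three strategies. With
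$\cA=[0,1]$ and $\Comp(\alpha)=(1-\alpha)^2$, we get $Q(\alpha)=2+(1-\alpha)^2$, so
Assumption~\ref{ass:main}(i) holds.

We have $\widehat\epsilon_F(\theta_0)-\widehat\epsilon_F(\theta_1)=-\frac4n\sum_iY_i$. For odd
$n$, therefore, $\widehat\theta(0)\ne\theta^\star(0)$ with probability $1/2$, whichever model is
fixed as $\theta^\star(0)$. On this event $|\widehat g(0)-g(0)|$ equals either $\rho$ or
$|\widehat\cR(\theta_1)|$, and the latter tends to $\rho$ in probability by
Proposition~\ref{prop:rates}. So for fixed $\delta<1/2$, every valid $r_\cS(n,\delta,2)$ is at
least $\rho/2$ for all large odd $n$.

\paragraph{Example 2: The Unsquared Plug-in Penalty.}
Let $T$ be uniform on $\cT$, and let $Z$ be an independent uniform sign. All population
discrepancies vanish. The sum of unsquared plug-in MMDs is $\sum_{s<t}|\bar Z_s-\bar Z_t|$, where
$\bar Z_t$ is the mean in arm $t$. As $n\to\infty$, this sum times $\sqrt n$ converges in law to
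$\sqrt K\sum_{s<t}|\xi_s-\xi_t|$, with independent standard normal $\xi_t$. By the law of large
numbers for U-statistics, the limit is of order $K^{5/2}$ as $K\to\infty$. The rate $K^2/\sqrt n$
therefore fails for this penalty.

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gap} (Lipschitz gap)}
\label{app:lemma}

Put $D=\widehat Q-Q=\widehat V-V$, and let $s,t\in\cA$. Using $\widehat\theta(t)$ as a competitor
at weight $s$, and $\theta^\star(s)$ as a competitor at weight $t$, gives
\[
\widehat V(s)\le\widehat V(t)+(s-t)\,\widehat g(t),
\qquad
V(t)\le V(s)+(t-s)\,g(s).
\]
Add these inequalities and use $|\widehat g(t)-g(t)|\le r$:
\[
D(s)-D(t)\le r|t-s|+(t-s)\big(g(s)-g(t)\big).
\]
Given $x,y\in\cA$, sum this over $N$ equal steps from $x$ to $y$. Each step has $t-s=(y-x)/N$, so
the terms in $D$ and in $g$ both telescope:
\[
D(x)-D(y)\le r|y-x|+\frac{(y-x)\big(g(x)-g(y)\big)}{N}.
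\]
Letting $N\to\infty$ gives $D(x)-D(y)\le r|y-x|$ for all $x,y\in\cA$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} (deviation bound)}
\label{app:theorem}

Work on the event in Assumption~\ref{ass:main}(ii), and write $y=\widehat\alpha$. We may assume
$|y-\alpha^{\mathrm{bd}}|>r/\kappa$. Let $x$ be the point between $\alpha^{\mathrm{bd}}$ and $y$ at
distance $r/\kappa$ from $\alpha^{\mathrm{bd}}$. The slope of $Q$ in the direction of $y$ is
nonnegative at the minimizer $\alpha^{\mathrm{bd}}$. Since $Q''\ge\kappa$, it is at least $r$ at
$x$, and Taylor's formula gives
\[
Q(y)-Q(x)\ge r|y-x|+\frac\kappa2(y-x)^2.
\]
By Lemma~\ref{lem:gap}, replacing $Q$ by $\widehat Q$ lowers the left side by at most $r|y-x|$.
Hence
\[
\eta\ge\widehat Q(y)-\widehat Q(x)\ge\frac\kappa2(y-x)^2.
\]
Thus $|y-x|\le\sqrt{2\eta/\kappa}$, which is~\eqref{eq:approx}. Taking $\eta=0$
gives~\eqref{eq:exact}.
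\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rates} (scaling with $K$)}
\label{app:rates}

We use two standard inequalities. First, if replacing any one of $n$ independent arguments changes
a function $W$ by at most $b/n$, then $|W-\mathbb EW|\le b\sqrt{\log(2/\gamma)/(2n)}$ with
probability at least $1-\gamma$ \citep{mcdiarmid1989}. Second, a binomial variable with mean $\mu$
is at most $\mu/2$ with probability at most $\exp(-\mu/8)$
\citep[Chernoff's bound; see][Chapter~4]{mitzenmacher2005}.

\paragraph{Step 1: Damping small groups.}
For the pairwise and one-vs-all strategies, define
\[
\lambda_G=\min\Big\{1,\frac{4(N_G-2)_+}{n\pi_G}\Big\},
\qquad
W=\sum_{(G,H)}\lambda_G\lambda_H\big(\widehat M_{GH}-M_{GH}\big),
\]
where the sum runs over the pairs in the penalty. Each summand has mean zero conditionally on which
observations belong to $G$ and which to $H$. Hence $\mathbb EW=0$. By Chernoff's bound and a union
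bound, with probability at least $1-\delta/2$ every arm has at least half its expected size. Since
$n\pi_G\ge8$, all $\lambda_G$ then equal $1$, and $W=\widehat\cR_\cS-\cR_\cS$.

\paragraph{Step 2: The influence of one observation.}
Delete an observation whose treatment lies in $G$, keeping the number $n$ in $\lambda_G$ and
$\lambda_H$ fixed. If $\min(N_G,N_H)\le2$, the $(G,H)$ summand is zero before and after.
Otherwise the deletion removes a fraction $2/N_G$ of the terms of $A_{GG}$ and a fraction $1/N_G$
of those of $A_{GH}$. Removing a fraction $f$ of the terms from an average of numbers in $[-1,1]$
changes it by at most $2f$. So $\widehat M_{GH}$ changes by at most $8/N_G$. Also, $\lambda_G$
changes by at most $4/(n\pi_G)$, and $|\widehat M_{GH}-M_{GH}|\le8$ always. The summand therefore
changes by at most
\[
\lambda_G\frac8{N_G}+8\cdot\frac4{n\pi_G}\le\frac{64}{n\pi_G}.
\]
The same holds with $G$ and $H$ exchanged.

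In the pairwise penalty, a given treatment occurs in $K-1$ summands, each time in a group of mass
at least $\pi_{\min}$. In the one-vs-all penalty, it occurs once in such a group and $K-1$ times in
a group of mass at least $(K-1)\pi_{\min}$. A replacement is a deletion followed by an insertion,
so it changes $W$ by at most $128\Lambda/n$, where $\Lambda=(K-1)/\pi_{\min}$ and
$\Lambda=2/\pi_{\min}$ respectively. McDiarmid's inequality with $\gamma=\delta/2$, together with
Step~1 and $128/\sqrt2<91$, proves the first two bounds.

\paragraph{Step 3: Aggregation.}
Among all $m$-tuples of indices, a fraction at most $m/n$ contains a given index, and a fraction at
most $\binom m2/n$ has a repeated index. Apply this to the three sums in
$\widehat\cR_{\mathrm{agg}}$, whose terms lie in $[-1,1]$. One replacement changes the statistic by
at most $2(2+2\cdot3+4)/n=24/n$, and its bias is at most $2(1+2\cdot3+6)/n=26/n$ in absolute
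value. With probability at least $1-\delta$, McDiarmid's inequality then gives
\[
|\widehat\cR_{\mathrm{agg}}-\cR_{\mathrm{agg}}|
\le\frac{26}n+24\sqrt{\frac{\log(2/\delta)}{2n}}
\le43\sqrt{\frac{\log(4/\delta)}n}.
\]
\hfill$\square$

\end{document}
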